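# A Tractable and Nearly Minimax Optimal Algorithm for the Cox Contextual Bandit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study contextual bandits whose outcome is a time to failure. Subjects arrive one after another, each receives an action described by $d$ features, and failure times follow the Cox model with an unknown baseline hazard. Outcomes are delayed and may be censored. The known $\tilde O(d\sqrt T)$ regret bound assumes that the information matrix generated by the algorithm grows linearly in every direction. We remove this assumption and determine how regret depends on censoring. Our optimistic algorithm has regret $\tilde O(d\sqrt{P^*/\rho}+d^2/\rho+dD)$ for adversarial action sets. Here $P^*\le T$ is the sum of the failure probabilities of the best actions, $\rho$ is the probability of complete follow-up, and $D$ bounds the number of overlapping follow-up periods. The hidden factors are polynomial in $\log T$ and in a bound on the parameter norm. No curvature constant $\kappa$ appears, even additively, and each decision requires only convex programs. We prove a lower bound that matches the leading term up to logarithms. We also show that recording only whether each subject failed can force linear regret on instances where our algorithm has regret $\tilde O(\sqrt T)$.

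## 1. Introduction

Many decisions are judged by how long it takes for something to go wrong. A clinic chooses a treatment and waits for a relapse. A subscription service chooses an offer and waits for a cancellation. The standard model for such outcomes is that of Cox (1972): a subject with features $x$ fails at a rate equal to $e^{x^\top\theta_*}$ times an unknown function of its *age*, the time since it arrived.

We consider the problem of learning this model while making the decisions. In each of $T$ rounds a subject arrives with a set of feasible actions, and the learner picks one. She sees the failures that have occurred so far, and how long every other subject has been observed without failing. Her goal is to make each subject's survival curve nearly as good as under the best action.

As an example, suppose that a service wants to retain customers through their first year. When a new customer arrives, some earlier customers have cancelled, some have been lost from the records, and some joined only last week. The Cox likelihood compares a customer who cancelled in month three with everyone observed for at least three months. That group includes later customers whose offers were chosen *because of* this cancellation. The likelihood therefore lacks the martingale structure on which bandit analyses usually rest.

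Below we review earlier work, explain the role of curvature, and list our results.

### 1.1 Related literature

Sellke and Siegmund (1983) gave an asymptotic theory of the Cox score under staggered arrivals, and Luo, Xu and Ying (2013) extended it to response-dependent allocation. Ter Schure et al. (2024) built anytime-valid tests from the partial likelihood. These works concern inference rather than regret.

Emmenegger, Mutný and Krause (2023) treat bandits with parametric survival times. Xu, Lu and Song (2026) formulate the Cox contextual bandit and bound its regret under an eigenvalue condition. Cui and Papanicolaou (2026) study censored bandits without covariates. They name as open directions a Cox-based optimistic algorithm and a minimax lower bound that accounts for censoring.

Our method comes from logistic and multinomial logit (MNL) bandits. Faury et al. (2020) and Abeille, Faury and Calauzènes (2021) used local curvature to sharpen logistic regret bounds, and the latter introduced a convex log-loss confidence set. Agrawal, Tulabandhula and Avadhanula (2023) brought this design to assortment selection. Howson, Pike-Burke and Filippi (2023) obtained additive delay penalties for generalized linear bandits.

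### 1.2 On the parameter $\kappa$

In generalized linear bandits, $\kappa$ is the reciprocal of the smallest slope of the reward function. In the Cox model, the probability of surviving to age $\tau$ is $e^{-a}$, where $a=e^{x^\top\theta_*}\Lambda(\tau)$ and $\Lambda$ is the cumulative baseline hazard. Its slope in $x^\top\theta_*$ has magnitude $ae^{-a}$. Thus $\kappa$ can be doubly exponential in $\|\theta_*\|$.

The logistic analyses move $\kappa$ into an additive term. Here it can be removed. The reward is flat in two regions. Where failure is rare, little regret is at stake. Where failure is almost certain, the *order* of the failures is still informative. To exploit this, our algorithm compares actions at a data-dependent age, which is early when all actions are risky.

### 1.3 Contributions

1. We give an algorithm, CB-Cox, with regret $\tilde O(d\sqrt{P^*/\rho}+d^2/\rho+dD)$ (Theorem 1). It needs no diversity of features, no smoothness of $\Lambda$ beyond continuity, and no lower bound on survival probabilities. One run controls the regret for every bounded monotone utility of the failure time up to the horizon.
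2. We prove a lower bound for every censoring law and every baseline with $\Lambda(\tau)\le1/2$ (Theorem 3). It determines the minimax regret up to logarithms when delay is of lower order (Corollary 4).
3. We show that no algorithm using only binary failure indicators can achieve our bound (Proposition 5).

### 1.4 Comparison with notable prior works

**Comparison with Xu, Lu and Song (2026).** They give a confidence ellipsoid and an $\tilde O(d\sqrt T)$ regret bound. The regret bound assumes that the smallest eigenvalue of an information matrix is at least a constant times $t/d$ in round $t$. This is a condition on the algorithm's own actions, and it can conflict with low regret. With two fixed treatments, information about their contrast grows linearly only if the worse one is given to a constant fraction of subjects. We need no such condition, and we obtain the dependence on censoring and on the failure rate.

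**Comparison with Agrawal, Tulabandhula and Avadhanula (2023).** We borrow their plan: search optimistically over a convex likelihood set for a softmax model, and measure the error item by item with local weights. A Cox risk set plays the role of an assortment. We give each assortment its own intercept, which makes the item-by-item accounting exact and the optimistic search convex. We use none of their lemmas, since our assortments keep growing after the choice has been observed.

**Comparison with Cui and Papanicolaou (2026).** Theorems 1 and 3 supply, within the Cox model, the algorithm and the lower bound that they ask for.

## 2. Preliminaries

### 2.1 Notations

We write $\|x\|$ for the Euclidean norm, $\|x\|_V^2=x^\top Vx$, and $a\wedge b=\min(a,b)$. A left limit is written $f(s-)$. The symbols $\tilde O$ and $\tilde\Theta$ hide factors polynomial in $\log(T/\delta)$ and in the norm bound $S$ below.

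### 2.2 Model setting

**Outcome model.** Subjects arrive at fixed calendar times $u_1\le\dots\le u_T$. Subject $t$ comes with a finite action set $\mathcal X_t\subset\mathbb R^d$, which may depend on the past. The learner selects $x_t\in\mathcal X_t$. Put $w_t=e^{x_t^\top\theta_*}$.

Fix a horizon $\tau$. The unknown function $\Lambda:[0,\tau]\to[0,\infty)$ is continuous and nondecreasing, with $\Lambda(0)=0<\Lambda(\tau)$. Subject $t$ has a censoring age $C_t\in[0,\tau]$ and a failure age
$$Y_t=\inf\{s\le\tau:\ w_t\Lambda(s)\ge\varepsilon_t\},\qquad \inf\emptyset=\infty .$$
Let $\mathcal G_t$ be generated by $(\mathcal X_i,x_i,C_i,\varepsilon_i)_{i<t}$ and $(\mathcal X_t,x_t)$. The variable $\varepsilon_t$ is standard exponential and independent of $(\mathcal G_t,C_t)$. Censoring may depend on the action and on the past. Action $x$ leads to failure by age $s$ with probability
$$F(s\mid x)=1-\exp\big(-e^{x^\top\theta_*}\Lambda(s)\big).$$

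In round $t$ the learner knows the *exit ages* $o_{t,i}=Y_i\wedge C_i\wedge(u_t-u_i)$ for $i<t$. She also knows the set $J_t=\{j<t:o_{t,j}=Y_j\}$ of observed failures.

**Choice modeling perspective.** The *risk set* at age $s$ and its total weight are
$$\mathcal Q_t(s)=\{i<t:o_{t,i}\ge s\},\qquad W_t(\theta,s)=\sum_{i\in\mathcal Q_t(s)}e^{x_i^\top\theta}.$$
Cox's likelihood treats the failure of $j$ as an MNL choice from the assortment $\mathcal Q_t(Y_j)$, made with probability $e^{x_j^\top\theta}/W_t(\theta,Y_j)$.

**Regret.** Let $x_t^*$ minimize $x^\top\theta_*$ over $\mathcal X_t$. Define
$$r_t=\sup_{s\le\tau}\,[F(s\mid x_t)-F(s\mid x_t^*)],\qquad \mathbf R_T=\sum_{t=1}^Tr_t,\qquad P^*=\sum_{t=1}^TF(\tau\mid x_t^*).$$
For any nondecreasing utility of $Y_t$ with values in $[0,1]$, the expected loss in round $t$ is at most $r_t$. This follows by integrating over the level sets of the utility. Examples are survival to a given age and the restricted lifetime $(Y_t\wedge\tau)/\tau$.

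### 2.3 Assumptions

**Assumption 1 (Bounded parameters).** All actions satisfy $\|x\|\le1$, and $\theta_*\in\Theta=\{\theta:\|\theta\|\le S\}$ for a known $S$.

The algorithm takes a cut-off age $\tau_0\in(0,\tau]$, with default $\tau_0=\tau$. Put $\nu=\Lambda(\tau_0)/\Lambda(\tau)$.

**Assumption 2 (Follow-up).** There is $\rho>0$ with $\nu\,\mathbb P(C_t\ge\tau_0\mid\mathcal G_t)\ge\rho$ for all $t$.

With the default cut-off, this says that each subject escapes early censoring with probability at least $\rho$. A smaller cut-off covers studies in which nobody is followed to age $\tau$.

Let $D\ge1$ be an integer such that $u_t-u_i\ge\tau_0$ whenever $t-i\ge D$. The learner does not need to know $\rho$, $\nu$ or $D$.

### 2.4 Maximum likelihood estimate

The partial log-likelihood is
$$\ell_t(\theta)=\sum_{j\in J_t}\big[x_j^\top\theta-\log W_t(\theta,Y_j)\big].$$
Let $\hat\theta_t$ maximize it over $\Theta$. We give each failure an intercept $h_j\in\mathbb R$ and define
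$$\mathcal L_t(\theta,h)=\sum_{j\in J_t}\Big[x_j^\top\theta+h_j+1-\sum_{i\in\mathcal Q_t(Y_j)}e^{x_i^\top\theta+h_j}\Big],\qquad \Lambda_h(s)=\sum_{j\in J_t:\,Y_j\le s}e^{h_j}.$$
The function $\mathcal L_t$ is jointly concave. For fixed $\theta$ it is maximized at $h_j=-\log W_t(\theta,Y_j)$, where it equals $\ell_t(\theta)$. This is the classical profile representation of the partial likelihood (Breslow, 1972; Johansen, 1983).

### 2.5 Confidence sets

For $\delta\in(0,1)$ put
$$\iota=\log\frac{8(1+S)T}{\delta},\qquad L=S+\iota,\qquad \beta=2d\iota+5400L^2.$$
Our confidence set is
$$E_t=\big\{(\theta,h)\in\Theta\times\mathbb R^{J_t}:\ \mathcal L_t(\theta,h)\ge\ell_t(\hat\theta_t)-\beta\big\}.$$
It gives an optimistic value for the cumulative hazard of action $x$ at age $s$:
$$\underline\Lambda_t(x,s)=\min_{(\theta,h)\in E_t}e^{x^\top\theta}\Lambda_h(s).\tag{1}$$
Likelihood-ratio bounds for survival probabilities go back to Thomas and Grunkemeier (1975). As a function of $s$, (1) is a nondecreasing right-continuous step function. It vanishes before the first observed failure age and jumps only at observed failure ages.

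## 3. Algorithm

The algorithm finds the first age at which even the optimistic cumulative hazard of every action exceeds one. It then plays the action that looks best just before that age.

> **Algorithm 1: CB-Cox**
>
> **Input:** $T,S,\delta$ and the cut-off $\tau_0$.
>
> For $t=1,\dots,T$:
> 1. Receive $\mathcal X_t$, update the data, and form $E_t$.
> 2. Let $\sigma_t$ be the smallest $s\le\tau_0$ with $\min_{x\in\mathcal X_t}\underline\Lambda_t(x,s)>1$. If there is none, let $\sigma_t=\tau_0$.
> 3. Find $(x_t,\theta_t,h_t)$ minimizing $e^{x^\top\theta}\Lambda_h(\sigma_t-)$ over $x\in\mathcal X_t$ and $(\theta,h)\in E_t$, breaking ties by a fixed rule.
> 4. Play $x_t$.

**Remark 1 (Optimistic parameter search).** The partial likelihood is unchanged when the same vector is added to all features, so it measures only contrasts. Searching over $h$ as well as $\theta$ compares each action with the subjects already observed.

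**Remark 2 (Choice of age).** A subject whose cumulative hazard at some age is $O(1)$ survives to that age with constant probability. Errors made at such an age are therefore corrected by later data. This is why $\kappa$ does not appear.

## 4. Main results

Write $\Delta_t=(x_t-x_t^*)^\top\theta_*$ and $p_t=F(\tau\mid x_t)$.

**Theorem 1.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, CB-Cox satisfies*
$$\mathbf R_T\le2\sqrt{\Gamma P^*}+\Gamma+2M,$$
*where, for absolute constants $c_1,c_2$,*
$$\Gamma=c_1(1+S)^3\,\frac{d\beta\iota}{\rho},\qquad M=c_2(1+S)(D-1)\,d\iota .$$
*On the same event, if every nonzero $\Delta_t$ is at least $\Delta\in(0,1]$, then $\mathbf R_T\le\Gamma/\Delta+M$.*

Since $\beta=\tilde O(d)$, $P^*\le T$ and $\mathbf R_T\le T$, we obtain the following orders.

**Corollary 2.** *With probability at least $1-\delta$, $\mathbf R_T=\tilde O(d\sqrt{P^*/\rho}+d^2/\rho+dD)$, and also $\mathbf R_T=\tilde O(d\sqrt{T/\rho}+dD)$.*

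For the next two results, fix any baseline with $p:=\Lambda(\tau)\le1/2$. Let each $C_t$ be drawn, independently of the past and of the action, from the law of a variable $C$. Put $\bar\rho=\mathbb E[\Lambda(C)]/p$ and assume $\bar\rho>0$.

**Theorem 3.** *Let $S=1$ and $T\ge d^2/(p\bar\rho)$. There is a fixed action set such that every algorithm, even one that knows $\Lambda$ and the law of $C$, satisfies*
$$\mathbb E\,\mathbf R_T\ge\frac d{24}\sqrt{pT/\bar\rho}$$
*for some $\theta_*\in\Theta$.*

If $C=\tau$ with probability $\rho$ and $C=0$ otherwise, then $\bar\rho=\rho$. The instances in the proof have $P^*\le pT$. Thus the leading term of Corollary 2 is optimal up to logarithms with the default cut-off. A suitable cut-off gives a match for every censoring law.

**Corollary 4.** *In the setting of Theorem 3, suppose that at most $\sqrt{pT/\bar\rho}$ subjects arrive in any window $[u,u+\tau)$. Then the minimax expected regret over action sets and $\theta_*\in\Theta$ is $\tilde\Theta(d\sqrt{pT/\bar\rho})$.*

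Without censoring, one could keep only the indicators $\mathbf 1\{Y_i\le\tau\}$ and run a generalized linear bandit. The next result shows what this loses.

**Proposition 5.** *For every $T$ there is a family of instances with $\rho=D=1$, $d=\lceil16\log(4T)\rceil$ and $S=2\log\log_2(8T)$ on which every algorithm that observes only these indicators has worst-case expected regret at least $T/5$. On the same family, CB-Cox with $\delta=1/(2T)$ has expected regret at most $\sqrt T\,\mathrm{polylog}(2T)$.*

We now describe the steps behind Theorem 1. The proofs are in the Appendix.

### 4.1 Bounds on prediction error

Define $h^*$ by $h^*_j=-\log W_t(\theta_*,Y_j)$, suppressing its dependence on $t$.

**Lemma 6 (Coverage).** *There is an event $\mathcal A$ of probability at least $1-\delta/2$ on which, for all $t\le T$ and $s\le\tau$:*

1. *$(\theta_*,h^*)\in E_t$;*
2. *$\underline\Lambda_t(x,s)\le e^{x^\top\theta_*}\Lambda(s)$ for every $x$;*
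3. *$W_t(\theta_*,s)\big(\sqrt{\Lambda_{h^*}(s-)}-\sqrt{\Lambda(s)}\big)^2\le\beta/8$.*

Every point of $E_t$ then predicts well on every risk set.

**Lemma 7 (Local width).** *On $\mathcal A$, for all $t\le T$, $s\le\tau$ and $(\theta,h)\in E_t$,*
$$\sum_{i\in\mathcal Q_t(s)}\Big(\sqrt{e^{x_i^\top\theta}\Lambda_h(s-)}-\sqrt{w_i\Lambda(s)}\Big)^2\le4\beta.$$

We apply this at an age $v_t$ that is used only in the analysis. Let $v_t=\sigma_t$ if $w_t\Lambda(\sigma_t)\le2$. Otherwise let $v_t<\sigma_t$ be the first age with $w_t\Lambda(v_t)=2$. The true and predicted cumulative hazards at this age are
$$\alpha_t=w_t\Lambda(v_t)\le2,\qquad b_t=e^{x_t^\top\theta_t}\Lambda_{h_t}(v_t-).$$
Almost surely $\alpha_t>0$, because $\sigma_t$ is either $\tau_0$ or a failure age.

**Lemma 8 (Optimism).** *On $\mathcal A$, in every round, either $v_t=\tau_0$ or $\alpha_t\ge1$. Moreover,*
$$\alpha_t\ge\nu p_t,\qquad \log(\alpha_t/b_t)\ge\tfrac12(\Delta_t\wedge1),\qquad r_t\le p_t(\Delta_t\wedge1).$$

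We group the rounds by their *scale* $k_t=\lfloor\log_2\Lambda(v_t)\rfloor$. Define
$$z_t=\sqrt{\alpha_t}\,(x_t,1)\in\mathbb R^{d+1},\qquad \xi_t=\mathbf 1\{C_t\ge\tau_0,\ \varepsilon_t>4\},\qquad V_n^k=I+\sum_{i\le n:\,k_i=k}\xi_iz_iz_i^\top,$$
with $V_n^k=I$ for $n\le0$.

**Lemma 9 (One round).** *Let $B=57(4S+1)^2\beta$. On $\mathcal A$, in every round,*
$$\nu p_t(\Delta_t\wedge1)^2\le4\min\Big\{2,\ B\|z_t\|^2_{(V^{k_t}_{t-D})^{-1}}\Big\}.$$

### 4.2 Regret calculation

By Lemma 8, at most $3S+4$ scales occur. Within each scale we sum Lemma 9 by an elliptical potential argument. Delay spoils at most $M$ rounds, and on the remaining rounds
$$\sum_tp_t(\Delta_t\wedge1)^2\le\Gamma.\tag{2}$$
Both claims of Theorem 1 follow from (2), as shown in Appendix A.4.

### 4.3 Convexity of the optimization step

The set $E_t$ is convex because $\mathcal L_t$ is concave. It is compact because each summand of $\mathcal L_t$ is nonpositive and tends to $-\infty$ as $|h_j|\to\infty$, uniformly over $\Theta$.

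If no failure has been observed by age $s$, the value of (1) is zero. Otherwise the logarithm of its objective is
$$x^\top\theta+\log\sum_{j\in J_t:\,Y_j\le s}e^{h_j},$$
which is convex in $(\theta,h)$. Binary search over the failure ages finds $\sigma_t$. A round therefore requires $O(|\mathcal X_t|\log 2T)$ convex programs, each with at most $d+T$ variables. Our analysis treats their solutions as exact.

## 5. Conclusion and discussion

Treating risk sets as assortments gives a tractable algorithm for the Cox contextual bandit. Its leading regret term is optimal up to logarithms in the dimension, the number of subjects, the failure rate and the amount of censoring. The order of failures removes the curvature constant, which Proposition 5 shows to be impossible with binary feedback.

We have not shown that the delay term or the powers of $S$ are tight. Corollary 4 tunes the cut-off to the baseline and the censoring law, and choosing it from the data remains open. The numerical constants are large and we report no experiments, so practical use would require calibrating $\beta$.

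## Appendix A

### A.1 Confidence set

We use throughout that $L>2$ and $Te^S\le e^L/8$. For bounded measurable $f$ define
$$Z_t(f)=\sum_{j\in J_t}f(x_j,Y_j)-\sum_{i<t}\int_0^{o_{t,i}}\big(e^{f(x_i,s)}-1\big)w_i\,d\Lambda(s).$$
For deterministic $f$ and fixed $t$,
$$\mathbb E\,e^{Z_t(f)}=1.\tag{3}$$
Indeed, condition on $(\mathcal G_i,C_i)$, and put $c=C_i\wedge(u_t-u_i)$ and $\Phi(s)=\int_0^se^{f(x_i,r)}w_i\,d\Lambda(r)$. The exponential of subject $i$'s contribution has conditional mean $\int_0^ce^{-\Phi}\,d\Phi+e^{-\Phi(c)}=1$. It is $\mathcal G_{i+1}$-measurable, so the tower property gives (3).

The functions we need depend on the data. We first obtain a bound that is uniform over step functions, and then reduce to that case.

**Lemma 10.** *There is an event $\mathcal A$ of probability at least $1-\delta/2$ on which the following hold. First, $e^{-\iota}\le\varepsilon_i\le\iota$ for all $i$. Second, for all $t\le T$, all $\|\zeta\|\le S$, all $n\ge1$ and all $\gamma:[0,\tau]\to[-L,L]$ that are constant on each of $n$ intervals partitioning $[0,\tau]$,*
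$$Z_t\big(x^\top\zeta+\gamma(s)\big)\le d\iota\,\mathbf 1\{\zeta\ne0\}+13nL.$$

*Proof.* The bounds on the $\varepsilon_i$ fail with probability at most $2Te^{-\iota}\le\delta/4$. When they hold, $w_i\Lambda(o_{t,i})\le\varepsilon_i$ gives $\Lambda(o_{t,i})\le e^L$.

Define *cells* $\{s:me^{-3L}\le\Lambda(s)<(m+1)e^{-3L}\}$ for integers $0\le m\le e^{4L}$. These are at most $2e^{4L}$ deterministic intervals, and they cover every age at which someone is at risk. Fix a $1/T$-net of $\Theta$ with at most $(1+2ST)^d\le e^{d\iota}$ points.

Given $f=x^\top\zeta+\gamma$, let $\tilde\zeta$ be a nearest net point, or $0$ if $\zeta=0$. On each cell, let $\tilde\gamma$ be the maximum of $\gamma-1/T$ over the cell, rounded down to a multiple of $1/T$. Set $\tilde\gamma=0$ outside the cells, and put $\tilde f=x^\top\tilde\zeta+\tilde\gamma$.

On every cell, $f-3/T\le\tilde f\le S+L$. On a cell contained in one of the $n$ intervals, also $\tilde f\le f$. There are at most $n-1$ other cells. Each contributes at most $Te^S\cdot e^{S+L}\cdot e^{-3L}\le1$ to $\sum_i\int e^{\tilde f}w_i\,d\Lambda$. Hence
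$$Z_t(f)\le Z_t(\tilde f)+n+2.$$

The function $\tilde\gamma$ is constant on each of at most $2n-1$ runs of consecutive cells. Each run is specified by its first cell and by one of at most $(2L+3)T\le e^{2L}/2$ values. So there are at most $e^{6L(2n-1)}$ possible functions $\tilde\gamma$.

Apply (3), Markov's inequality and a union bound. Allot probability $\delta2^{-n}/(8T)$ to each $t$, each $n$, and each of the two cases $\zeta=0$ and $\zeta\ne0$. With probability at least $1-\delta/4$, every $\tilde f$ satisfies
$$Z_t(\tilde f)\le d\iota\,\mathbf 1\{\zeta\ne0\}+6L(2n-1)+n+L.$$
Adding $n+2$ and using $L>2$ proves the lemma. ∎

For the rest of A.1 we work on $\mathcal A$, fix $t$, and write $W(s)=W_t(\theta_*,s)$.

**Lemma 11.** *Let $f$ depend only on age, and suppose that every set $I_y=\{s:|f(s)|>y\}$ with $y>0$ is an interval. If $0\le f\le2L$ or $-1\le f\le0$, then $Z_t(f)\le160L^2$.*

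*Proof.* For an interval $I$, let $N(I)$ count the observed failures in $I$, and let $A(I)=\int_IW\,d\Lambda$. Both are at most $T\iota\le e^{2L}$. Lemma 10 with $n\le3$ gives
$$cN(I)-(e^c-1)A(I)\le39L\qquad(|c|\le1).\tag{4}$$

If $f\ge0$, then $Z_t(f)=\int_0^{2L}[N(I_y)-e^yA(I_y)]\,dy$. The range $y\le e^{-2L}$ contributes at most $1$. For $e^{-2L}<y\le1$, use (4) with $c=y$ and $(e^y-1)/y\le e^y$ to bound the integrand by $39L/y$. For $y>1$, use $c=1$ to bound it by $39L$. The total is at most $1+78L^2+78L^2\le160L^2$.

If $f\le0$, then $Z_t(f)=\int_0^1[e^{-y}A(I_y)-N(I_y)]\,dy$. The range $y\le e^{-2L}$ again contributes at most $1$. Elsewhere, (4) with $c=-y$ and $(1-e^{-y})/y\ge e^{-y}$ bounds the integrand by $39L/y$. ∎

The next proof combines Maurey's sampling argument (Pisier, 1981) with the standard device of halving a log-likelihood ratio to gain a Hellinger term (see van de Geer, 2000).

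**Lemma 12.** *For every $\theta\in\Theta$, $\ \ell_t(\theta)-\ell_t(\theta_*)\le2d\iota+5148L^2$.*

*Proof.* Assume $J_t\ne\emptyset$, since otherwise there is nothing to prove. Relabel the subjects by nonincreasing exit age. Each nonempty risk set is then $\{1,\dots,k(s)\}$, with $k(s)$ nonincreasing. Put
$$w_i'=e^{x_i^\top\theta},\qquad U_k=\sum_{i\le k}w_i,\qquad U_k'=\sum_{i\le k}w'_i,\qquad \gamma_k=\log(U_k/U_k')\in[-2S,2S].$$
Then
$$\ell_t(\theta)-\ell_t(\theta_*)=\sum_{j\in J_t}\big[x_j^\top(\theta-\theta_*)+\gamma_{k(Y_j)}\big].\tag{5}$$
For a given $k$, write $\mu_i=w_i/U_k$ and $\mu_i'=w_i'/U_k'$, and let $H_k^2=\sum_{i\le k}(\sqrt{\mu_i}-\sqrt{\mu_i'})^2$.

*Step 1: blocks.* Split the indices greedily into maximal blocks $\{k_0,\dots,k_1\}$ with $U_{k_1}\le2U_{k_0}$ and $U'_{k_1}\le2U'_{k_0}$. The product $U_kU_k'$ at least doubles from the start of one block to the start of the next. So there are at most $1+\log_2(T^2e^{4S})\le6L$ blocks.

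*Step 2: sampling one increment.* Fix a block. For $k_0<i\le k_1$ put
$$\eta_i=\gamma_i-\gamma_{i-1},\qquad \pi_i=\tfrac12\big(w_i/U_{k_0}+w_i'/U'_{k_0}\big).$$
Then $\sum_i\pi_i\le1$. Since $\log(1+\cdot)$ is 1-Lipschitz on $[0,\infty)$,
$$|\eta_i|\le\big|w_i/U_{i-1}-w_i'/U'_{i-1}\big|\le2\pi_i.\tag{6}$$
With the data held fixed, draw an index $I$ that equals $i$ with probability $\pi_i$ and equals $\infty$ otherwise. Write $\mathbb E'$ for expectation over such draws. For $k$ in the block, let $X_k=\eta_I/\pi_I$ if $I\le k$, and $X_k=0$ otherwise. Then $|X_k|\le2$ and $\mathbb E'X_k=\gamma_k-\gamma_{k_0}$.

To bound the second moment, fix $k$ and $k_0<i\le k$. The numbers $P=U_{i-1}/U_k$ and $P'=U'_{i-1}/U'_k$ lie in $[1/2,1]$. Their difference is at most the total variation distance between $\mu$ and $\mu'$, which is at most $H_k$. By (6),
$$|\eta_i|\le|\mu_i/P-\mu_i'/P'|\le2|\mu_i-\mu_i'|+4\mu_i'H_k.$$
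Also $\pi_i\ge(\mu_i+\mu_i')/2$ and $\sum_{k_0<i\le k}\mu_i'\le1/2$. Therefore
$$\mathbb E'X_k^2=\sum_{k_0<i\le k}\frac{\eta_i^2}{\pi_i}\le16\sum_{i\le k}\frac{(\mu_i-\mu_i')^2}{\mu_i+\mu_i'}+32H_k^2\le64H_k^2.$$

*Step 3: a random step function.* On each block, let $G_k$ be $\gamma_{k_0}$ plus the average of 32 independent copies of the process $(X_k)$. Then $\mathbb E'G_k=\gamma_k$ and $|G_k|\le2S+2$. Using $e^y\le1+y+y^2$ for $|y|\le1$,
$$\mathbb E'e^{(G_k-\gamma_k)/2}\le(1+H_k^2/64)^{32}\le e^{H_k^2/2}.$$
Let $f(x,s)=\frac12x^\top(\theta-\theta_*)+\frac12G_{k(s)}$, taking $k(s)=1$ where the risk set is empty. Every realization of its age part is bounded by $L$ and has at most $33\cdot6L$ pieces. Lemma 10 gives $Z_t(f)\le d\iota+2574L^2$.

On the other hand, at an age with risk set $\{1,\dots,k\}$,
$$\mathbb E'\sum_{i\le k}w_ie^{f(x_i,s)}=U_k\sum_{i\le k}\sqrt{\mu_i\mu_i'}\;\mathbb E'e^{(G_k-\gamma_k)/2}\le U_k\big(1-H_k^2/2\big)e^{H_k^2/2}\le U_k.$$
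So the integral subtracted in $Z_t(f)$ has nonpositive $\mathbb E'$-mean. By (5), $\mathbb E'Z_t(f)\ge\frac12[\ell_t(\theta)-\ell_t(\theta_*)]$. Comparing the two bounds proves the lemma. ∎

**Proof of Lemma 6.** Part 1 follows from Lemma 12, since $\mathcal L_t(\theta_*,h^*)=\ell_t(\theta_*)$.

For part 2 it suffices to find $h$ with $(\theta_*,h)\in E_t$ and $\Lambda_h(s)\le\Lambda(s)$. If $\Lambda_{h^*}(s)\le\Lambda(s)$, take $h^*$. Otherwise some failure has been observed by age $s$. Let $s'\le s$ be the last such age. Since $\Lambda(Y_j)=\varepsilon_j/w_j$, we have $\Lambda(s)\ge e^{-L}$. Choose $m>0$ with
$$\sum_{j\in J_t:\,Y_j\le s}\frac1{W(Y_j)+m}=\Lambda(s),$$
so that $m\le Te^L$. Put $h_j=-\log(W(Y_j)+m)$ for these $j$, and $h_j=h_j^*$ for the others. Then $\Lambda_h(s)=\Lambda(s)$ and
$$\ell_t(\theta_*)-\mathcal L_t(\theta_*,h)=\sum_{j\in J_t:\,Y_j\le s}\log\Big(1+\frac m{W(Y_j)}\Big)-m\Lambda(s)\le Z_t(f),$$
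where $f(r)=\log(1+m/W(r))$ for $r\le s'$ and $f=0$ afterwards. On $[0,s']$, the function $W$ is nonincreasing and at least $e^{-S}$. Hence $f$ is nondecreasing there and at most $2L$. Lemmas 11 and 12 now give $(\theta_*,h)\in E_t$, because $5148+160\le5400$.

For part 3, put $\hat a=W(s)\Lambda_{h^*}(s-)$ and $a=W(s)\Lambda(s)$. We may assume $\hat a+a>0$. For $|c|\le1$, apply Lemma 11 to $f(r)=cW(s)/W(r)$ for $r<s$, with $f=0$ afterwards. Convexity gives $e^{cy}-1\le y(e^c-1)\le y(c+c^2)$ for $y\in[0,1]$. Hence
$$c(\hat a-a)-c^2a\le Z_t(f)\le160L^2.$$
Taking $c=(\hat a-a)/(2(\hat a+a))$ yields
$$\big(\sqrt{\hat a}-\sqrt a\big)^2\le\frac{(\hat a-a)^2}{\hat a+a}\le640L^2\le\beta/8.\qquad∎$$

### A.2 Local width of the confidence set

**Proof of Lemma 7.** Put $\lambda_{ij}=e^{x_i^\top\theta+h_j}$ and $\lambda^*_{ij}=e^{x_i^\top\theta_*+h_j^*}$. Both $(\theta,h)$ and $(\theta_*,h^*)$ lie in $E_t$. So the value of $\mathcal L_t$ at their midpoint exceeds the average of their values by at most $\beta$. The linear terms cancel in this difference, which leaves
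$$\frac12\sum_{j\in J_t}\sum_{i\in\mathcal Q_t(Y_j)}\Big(\sqrt{\lambda_{ij}}-\sqrt{\lambda_{ij}^*}\Big)^2\le\beta.$$
A subject $i\in\mathcal Q_t(s)$ belongs to $\mathcal Q_t(Y_j)$ whenever $Y_j<s$. Keep only these pairs. For each $i$, apply the reverse triangle inequality to the vectors $(\sqrt{\lambda_{ij}})_j$ and $(\sqrt{\lambda^*_{ij}})_j$. This gives
$$\sum_{i\in\mathcal Q_t(s)}\Big(\sqrt{e^{x_i^\top\theta}\Lambda_h(s-)}-\sqrt{w_i\Lambda_{h^*}(s-)}\Big)^2\le2\beta.$$
By part 3 of Lemma 6 and the triangle inequality, the sum in Lemma 7 is at most $(\sqrt{2\beta}+\sqrt{\beta/8})^2\le4\beta$. ∎

### A.3 Bounds on prediction error

**Proof of Lemma 8.** If $v_t<\sigma_t$, then $\alpha_t=2$. If $v_t=\sigma_t<\tau_0$, part 2 of Lemma 6 gives $\alpha_t\ge\underline\Lambda_t(x_t,\sigma_t)>1$. In both cases $\alpha_t\ge1\ge\nu p_t$. If $v_t=\tau_0$, then $\alpha_t=\nu w_t\Lambda(\tau)\ge\nu p_t$.

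By the definitions of $\sigma_t$ and $x_t$, and by part 2 of Lemma 6,
$$b_t\le\min_{x\in\mathcal X_t}\underline\Lambda_t(x,\sigma_t-)\le\min\big\{1,\ e^{-\Delta_t}w_t\Lambda(\sigma_t)\big\}.$$
Thus $b_t/\alpha_t\le e^{-\Delta_t}$ if $v_t=\sigma_t$, and $b_t/\alpha_t\le1/2$ otherwise. This proves the second inequality, with the convention $\log(\alpha_t/0)=\infty$.

Finally, concavity gives $1-e^{-qa}\ge q(1-e^{-a})$ for $q\in[0,1]$ and $a\ge0$. Hence $F(s\mid x_t^*)\ge e^{-\Delta_t}F(s\mid x_t)$ for all $s$. It follows that $r_t\le p_t(1-e^{-\Delta_t})\le p_t(\Delta_t\wedge1)$. ∎

**Proof of Lemma 9.** Fix $t$. Define
$$c=\log\frac{\Lambda_{h_t}(v_t-)}{\Lambda(v_t)}\in[-\infty,\infty),\qquad y_i=x_i^\top(\theta_t-\theta_*)+c .$$
In particular $y_t=\log(b_t/\alpha_t)$.

Let $\mathcal I=\{i\le t-D:k_i=k_t,\ \xi_i=1\}$. For $i\in\mathcal I$, equality of scales gives $\alpha_i/2\le w_i\Lambda(v_t)\le2\alpha_i\le4$. Since $\varepsilon_i>4$, this implies $Y_i>v_t$. Also $C_i$ and $u_t-u_i$ are at least $\tau_0\ge v_t$. Therefore $\mathcal I\subseteq\mathcal Q_t(v_t)$.

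The $i$th term of Lemma 7 at age $v_t$ equals $w_i\Lambda(v_t)(1-e^{y_i/2})^2$. For all $y$ we have $(1-e^{y/2})^2\ge(1-e^{-1/2})^2(y^2\wedge1)\ge(y^2\wedge1)/7$. Hence
$$\sum_{i\in\mathcal I}\alpha_i(y_i^2\wedge1)\le56\beta.$$

Now replace $c$ by its projection onto $[-2S-1,2S+1]$. This changes none of the numbers $y_i^2\wedge1$ for $i\le t$, because $|x_i^\top(\theta_t-\theta_*)|\le2S$. Afterwards, the vector $\zeta=(\theta_t-\theta_*,c)$ satisfies
$$\|\zeta\|\le4S+1,\qquad |y_i|\le4S+1,\qquad z_i^\top\zeta=\sqrt{\alpha_i}\,y_i .$$
Consequently
$$\|\zeta\|^2_{V^{k_t}_{t-D}}=\|\zeta\|^2+\sum_{i\in\mathcal I}\alpha_iy_i^2\le(4S+1)^2(1+56\beta)\le B.$$
By Lemma 8,
$$\nu p_t(\Delta_t\wedge1)^2\le4\alpha_t(y_t^2\wedge1)\le4\min\{2,(z_t^\top\zeta)^2\}.$$
The Cauchy–Schwarz inequality completes the proof. ∎

### A.4 Regret calculation

**Proof of Theorem 1.** Define
$$g_t=1\wedge\|z_t\|^2_{(V_{t-1}^{k_t})^{-1}} .$$
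This variable is $\mathcal G_t$-measurable, and $\mathbb P(\xi_t=1\mid\mathcal G_t)\ge e^{-4}\rho/\nu$. By Lemma 13(c), with probability at least $1-\delta/2$,
$$\frac{e^{-4}\rho}{\nu}\sum_tg_t\le2\sum_t\xi_tg_t+2\iota.\tag{7}$$
We work on the intersection of this event with $\mathcal A$.

By Lemma 8, either $v_t=\tau_0$ or $\Lambda(v_t)\in[e^{-S},2e^S]$. So at most $K=3S+4$ scales occur. Apply Lemma 13(a) to the vectors $\xi_tz_t\mathbf 1\{k_t=k\}$ for each scale $k$. It gives $\log\det V_T^k\le(d+1)\iota$ and $\sum_t\xi_tg_t\le2K(d+1)\iota$. By (7),
$$\sum_tg_t\le5e^4K(d+1)\iota\,\nu/\rho.\tag{8}$$

Call round $t$ *late* if $\det V_{t-1}^{k_t}>2\det V_{t-D}^{k_t}$. For each scale $k$, every increment of $\log\det V_n^k$ appears at most $D-1$ times in
$$\sum_t\big(\log\det V^k_{t-1}-\log\det V^k_{t-D}\big).$$
So there are at most $K(D-1)(d+1)\iota/\log2$ late rounds. This is at most $M$ for a suitable $c_2$.

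If round $t$ is not late, Lemmas 9 and 13(b) give $\nu p_t(\Delta_t\wedge1)^2\le8Bg_t$. By (8),
$$\sum_{t\text{ not late}}p_t(\Delta_t\wedge1)^2\le40e^4BK(d+1)\iota/\rho .$$
This is at most $\Gamma$ for a suitable $c_1$, which proves (2).

We have $r_t\le p_t(\Delta_t\wedge1)\le1$ and $\sum_tp_t\le P^*+\mathbf R_T$. By Cauchy–Schwarz,
$$\mathbf R_T\le M+\sqrt{\Gamma(P^*+\mathbf R_T)}\le M+\sqrt{\Gamma P^*}+\tfrac12\Gamma+\tfrac12\mathbf R_T.$$
Rearranging proves the first claim. Under the gap condition, $r_t\le p_t(\Delta_t\wedge1)^2/\Delta$, and (2) gives the second. ∎

### A.5 Lower bounds

**Proof of Theorem 3.** We adapt the hypercube argument for linear bandits (Lattimore and Szepesvári, 2020, Chapter 24). Let
$$\mathcal X_t=\{\pm d^{-1/2}\}^d,\qquad a=\frac d{4\sqrt{p\bar\rho T}}\le\frac14,\qquad \theta^\omega=\frac{a\omega}{\sqrt d}\quad(\omega\in\{\pm1\}^d).$$
Under $\theta^\omega$ the best action is $-\omega/\sqrt d$, and its failure probability is at most $p$. Each coordinate of $x_t$ with the wrong sign raises $x_t^\top\theta^\omega$ by $2a/d$. The derivative of $y\mapsto1-\exp(-pe^y)$ is at least $p/3$ on $[-1/4,1/4]$. So $r_t$ is at least $2pa/(3d)$ times the number of wrong coordinates.

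Give the learner the censoring age and the complete censored record of every earlier subject, which can only help her. Let $\omega$ and $\omega'$ differ in one coordinate. For any action, the log hazard ratio $y$ between the two models satisfies $|y|=2a/d\le1$. Since $\mathbb E[w\Lambda(Y\wedge C)]=\mathbb P(Y\le C)$, the Kullback–Leibler divergence of one record is
$$\mathbb P(Y\le C)\,(e^y-1-y)\le2\,\mathbb E[\Lambda(C)]\,y^2=8p\bar\rho a^2/d^2.$$
By the chain rule, the divergence of the whole interaction is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

Hence, for uniformly random $\omega$, each coordinate is wrong in each round with probability at least $1/4$. The average regret is at least
$$T\cdot\frac d4\cdot\frac{2pa}{3d}=\frac d{24}\sqrt{pT/\bar\rho}.\qquad∎$$

**Proof of Corollary 4.** The lower bound is Theorem 3. For the upper bound, let $\tau_0$ maximize the upper semicontinuous function $s\mapsto\mathbb P(C\ge s)\Lambda(s)/p$, and let $\rho$ be the maximum. Then Assumption 2 holds.

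For $y\in(0,1]$, considering the first age at which $\Lambda=yp$ shows that $\mathbb P(\Lambda(C)\ge yp)\le\rho/y$. Therefore
$$\bar\rho=\int_0^1\mathbb P(\Lambda(C)\ge yp)\,dy\le\frac{\bar\rho}2+\rho\log\frac2{\bar\rho}.$$
Since $1/\bar\rho\le T$, we get $\rho\ge\bar\rho/(2\log2T)$.

Apply Corollary 2 with $\delta=1/T$ and $P^*\le epT$. The assumptions on $T$ and on the arrivals make both $d^2/\bar\rho$ and $dD$ at most $d\sqrt{pT/\bar\rho}$. ∎

**Proof of Proposition 5.** We use a packing construction in the spirit of Dong, Ma and Van Roy (2019). Two independent uniform vectors in $\{\pm d^{-1/2}\}^d$ have inner product above $1/2$ with probability at most $e^{-d/8}\le(4T)^{-2}$. By a union bound, there are $4T$ unit vectors with pairwise inner products at most $1/2$. Take them as the action set.

Let $C_t=\tau$, space the arrivals $\tau$ apart, and let $\Lambda(\tau)=e^S\log2$. Choose an action $x^\circ$ uniformly and put $\theta_*=-Sx^\circ$. Under $x^\circ$ the survival probability at age $\tau$ is $1/2$. Under any other action it is at most $\exp(-e^{S/2}\log2)=1/(8T)$.

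Fix the algorithm's random seed, and consider the actions it plays when told that every subject failed. They omit $x^\circ$ with probability at least $3/4$. In that case, with probability at least $7/8$ every subject does fail, and the algorithm plays exactly these actions. Each of them has regret at least $3/8$. The expected regret is therefore at least $\frac34\cdot\frac78\cdot\frac38\,T\ge T/5$.

The claim about CB-Cox follows from Corollary 2, because $d$ and $S$ are $O(\log2T)$. ∎

### A.6 Technical lemmas

Parts (a) and (b) below are standard; see Abbasi-Yadkori, Pál and Szepesvári (2011).

**Lemma 13.**

(a) *Let $V_0=I$ and $V_n=V_{n-1}+z_nz_n^\top$, where $z_n\in\mathbb R^{d+1}$ and $\|z_n\|^2\le4$. Then*
$$\sum_{n\le T}\big(1\wedge\|z_n\|^2_{V_{n-1}^{-1}}\big)\le2\log\det V_T\le2(d+1)\log(1+2T).$$

(b) *If $V\succeq U\succ0$ and $\det V\le2\det U$, then $U^{-1}\preceq2V^{-1}$.*

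(c) *If each $X_t\in[0,1]$ is $\mathcal G_{t+1}$-measurable, then with probability at least $1-\delta/2$,*
$$\sum_{t\le T}\mathbb E[X_t\mid\mathcal G_t]\le2\sum_{t\le T}X_t+2\log(2/\delta).$$

*Proof.* (a) Use $\det V_n=\det V_{n-1}\,(1+\|z_n\|^2_{V_{n-1}^{-1}})$ and $1\wedge y\le2\log(1+y)$. The second inequality is the arithmetic–geometric mean inequality for the eigenvalues of $V_T$.

(b) The eigenvalues of $U^{-1/2}VU^{-1/2}$ are at least $1$ and have product at most $2$. So each is at most $2$.

(c) Since $e^{-y}\le1-y/2$ on $[0,1]$, the variable $\exp\sum_t\big(\tfrac12\mathbb E[X_t\mid\mathcal G_t]-X_t\big)$ has mean at most one. Apply Markov's inequality. ∎
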